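\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Att}{\mathcal{A}}
\newcommand{\Rep}{\mathcal{R}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Proof}{\noindent{\bf \em Proof.} }

\begin{document}

\begin{frontmatter}

\title{Synchrony of two pulse-coupled model neurons can be attracting at rational pulse strengths only}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
B\"orgers showed that the infinitesimal phase response function can wrongly predict that two pulse-coupled oscillators synchronize. We determine exactly at which pulse strengths such a prediction can be right. Consider two identical model neurons whose only variable is a voltage that runs from $-\infty$ to $\infty$, and which excite each other by instantaneous voltage jumps of size $\epsilon$. The possible sets of $\epsilon$ for which synchrony is locally attracting are precisely the lower limits of sequences of open additive semigroups. Each of them occurs for an arbitrarily small perturbation of the theta neuron whose infinitesimal phase response function predicts attraction for all small $\epsilon$. In one explicit example, with a real-analytic voltage equation, synchrony is attracting if and only if $\epsilon$ is rational. Such examples require the phase response to be symmetric to infinite order about the spike. For every neuron in the class, a prediction of attraction is either right for all $\epsilon$ or wrong for almost all small $\epsilon$. Finally, for general $C^2$ phase response functions, B\"orgers' criterion for a correct prediction is optimal: when it is inconclusive, a smooth infinitesimal phase response function puts no restriction on the pulse strengths at which synchrony attracts or repels.
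\end{abstract}

\end{frontmatter}

\section{Phase response functions, neurons, and synchrony}

This paper asks how far the examples and the positive result of B\"orgers \cite{borgers} can be improved. We begin with the setting and with what is known.

\subsection{Two pulse-coupled oscillators}

A pulse of strength $\epsilon\ge 0$ moves an oscillator from phase $\varphi\in[0,1]$ to phase
$$
P_\epsilon(\varphi)=\varphi+g(\varphi,\epsilon).
$$
As in \cite[Section 2]{borgers}, a {\em phase response function} is a $g\in C^2([0,1]\times[0,\infty))$ with
$$
g(\varphi,0)=g(0,\epsilon)=g(1,\epsilon)=0,\qquad 0<P_\epsilon(\varphi)<1~~\mbox{for }0<\varphi<1 .
$$
Let two identical oscillators send each other a pulse whenever they fire, and record the phase of one just after each firing of the other. With $\rho(\varphi)=1-\varphi$, the recorded phases form an orbit of the {\em strobe map}
$$
F_\epsilon=P_\epsilon\circ\rho\circ P_\epsilon\circ\rho ,
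$$
a device that goes back to Peskin \cite{peskin}. Synchrony corresponds to the fixed points $0$ and $1$. It is {\em attracting} if both are asymptotically stable. It is {\em repelling} if each has a neighborhood that every other orbit starting in it must leave. Our subject is the pair of sets
$$
\Att=\{\epsilon>0:\mbox{synchrony is attracting}\},\quad
\Rep=\{\epsilon>0:\mbox{synchrony is repelling}\}.
$$

\subsection{Neurons responding to charge injection}

Consider a voltage governed by
$$
\frac{dv}{dt}=f(v),\qquad f\in C^\infty(\RR),\quad f>0,\quad T=\int_{-\infty}^\infty\frac{dv}{f(v)}<\infty .
$$
Firing means reaching $+\infty$, and is followed by a reset to $-\infty$. The phase at voltage $v$ is
$$
\Theta(v)=\frac1T\int_{-\infty}^v\frac{du}{f(u)} .
$$
A pulse is the jump $v\mapsto v+\epsilon$, so $P_\epsilon(\Theta(v))=\Theta(v+\epsilon)$. Equivalently, $P_\epsilon$ is the time-$\epsilon$ flow of the vector field $Z=\Theta'\circ\Theta^{-1}$. This relation is well known; see \cite{mauroy,klinshov}.

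Throughout, a {\em neuron} is a model of this kind for which $Z$ extends to a $C^\infty$ function on $[0,1]$. Then $Z(0)=Z(1)=0$ because $\Theta$ is bounded, and $g$ is a $C^\infty$ phase response function. In suitable units, the theta neuron of Ermentrout and Kopell \cite{ek} is $f(v)=1+v^2$, with $Z(\varphi)=\pi^{-1}\sin^2\pi\varphi$.

\subsection{Infinitesimal and higher-order phase response functions}

For any phase response function we write $Z(\varphi)=\partial_\epsilon g(\varphi,0)$, which agrees with the notation above. The {\em infinitesimal} phase response function is $g_1=\epsilon Z$. For a neuron, the Taylor polynomial of $g$ of degree $n$ in $\epsilon$ is
\begin{equation}\label{eq:gn}
g_n(\varphi,\epsilon)=\sum_{j=1}^n\frac{\epsilon^j}{j!}\Big(Z\frac{d}{d\varphi}\Big)^{j-1}Z .
\end{equation}
For small $\epsilon$, the map $\varphi\mapsto\varphi+g_n$ is an increasing bijection of $[0,1]$, and it has its own strobe map. We say that $g_n$ {\em predicts attraction} if synchrony is attracting for this map for all sufficiently small $\epsilon>0$. {\em Predicting repulsion} is defined in the same way.

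\subsection{Earlier work}

For integrate-and-fire oscillators with a finite threshold, Mirollo and Strogatz \cite{ms} proved that a concave voltage trace leads to synchrony from almost all initial states, at every pulse strength. Aeyels and Wylleman \cite{aw} relaxed concavity, for weak pulses, to a condition on $Z'(\varphi)+Z'(1-\varphi)$. In those models a pulse can trigger firing immediately, which is excluded here. Linear stability of synchrony in terms of the slopes of $g$ at $0$ and $1$ was studied by Goel and Ermentrout \cite{ge}.

The closest work is \cite{borgers}. It shows that the theta neuron has $F_\epsilon=\mathrm{id}$ although $g_1$ predicts attraction. It gives further functions $g$, not derived from a neuron, for which attraction is predicted and repulsion occurs. It also proves \cite[Theorem 3]{borgers} that
\begin{equation}\label{eq:criterion}
\begin{array}{l}
Z'(0)+Z'(1)<0~\Rightarrow~\Att\mbox{ contains all small }\epsilon>0,\\[2pt]
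Z'(0)+Z'(1)>0~\Rightarrow~\Rep\mbox{ contains all small }\epsilon>0.
\end{array}
\end{equation}
In each of these cases the true behavior is the same for all small $\epsilon$. We will see that this need not be so, even for a neuron. An arithmetic effect of a different kind, involving the prime factors of the number of oscillators, was recently found by O'Keeffe \cite{okeeffe}.

\section{Conditions on the pulse strength}

\subsection{A sign condition}

\begin{lemma}\label{lem:sign}
Synchrony is attracting if and only if $F_\epsilon(\varphi)<\varphi$ for all $\varphi>0$ near $0$, and also if and only if $F_\epsilon(\varphi)>\varphi$ for all $\varphi<1$ near $1$. The same holds for ``repelling'' with these two inequalities for $F_\epsilon$ reversed. If synchrony is neither attracting nor repelling, fixed points of $F_\epsilon$ accumulate at both $0$ and $1$.
\end{lemma}

\Proof The continuous map $G=P_\epsilon\circ\rho$ exchanges $0$ and $1$, maps $(0,1)$ into itself, and commutes with $F_\epsilon=G\circ G$. So fixed points accumulate at one end if and only if they accumulate at the other. In that case synchrony is neither attracting nor repelling. Otherwise $F_\epsilon(\varphi)-\varphi$ has a constant sign near each end, and that sign makes the end attracting or repelling. By the identity $F_\epsilon^{j+1}=G\circ F_\epsilon^j\circ G$, stability of one end implies stability of the other, so they are of the same type. \qed

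\subsection{The asymmetry of a spike}

\begin{definition}
The {\em asymmetry} of a neuron is the function $h$ defined by
\begin{equation}\label{eq:h}
\Theta(v)+\Theta(-v-h(v))=1 .
\end{equation}
For any continuous function $h$ on $\RR$, we put
$$
E(h)=\{\epsilon>0: h(v+\epsilon)>h(v)\mbox{ for all sufficiently large }v\}.
$$
\end{definition}

Thus if the voltage is $v$ at some time before a spike, it is $-v-h(v)$ the same time after the spike. The theta neuron has $h=0$.

\begin{lemma}\label{lem:h}
For every neuron, $\Att=E(h)$ and $\Rep=E(-h)$.
\end{lemma}

\Proof In the voltage coordinate, $\rho$ is the decreasing involution $J(v)=-v-h(v)$, and the strobe map is $v\mapsto J(J(v)+\epsilon)+\epsilon$. It moves the point $v+\epsilon$ upward if and only if $J(J(v+\epsilon)+\epsilon)>v$. Applying $J$ turns this into $J(v+\epsilon)+\epsilon<J(v)$, which is $h(v+\epsilon)>h(v)$. The same holds with all inequalities reversed. Now use Lemma \ref{lem:sign} at $\varphi=1$. \qed

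\subsection{Semigroups of pulse strengths}

A {\em semigroup} will mean a subset of $(0,\infty)$, possibly empty, that is closed under addition. The {\em lower limit} $\liminf U_n$ of a sequence of sets consists of the points that lie in all but finitely many of them. A lower limit of open semigroups is a Borel set and a semigroup.

\begin{lemma}\label{lem:necessary}
Let $h$ be continuous. Then $E(h)$ is a lower limit of open semigroups, and at least one of $E(h)$ and $E(-h)$ is empty.
\end{lemma}

\Proof Let
$$
U_n=\{\epsilon>0: h(v+\epsilon)>h(v)\mbox{ whenever }[v,v+\epsilon]\subset[n,2n]\}.
$$
Chaining two inequalities shows that $U_n$ is a semigroup. If $\epsilon_j\notin U_n$ and $\epsilon_j\to\epsilon>0$, then a limit point of the violating values $v_j\in[n,2n]$ violates the condition for $\epsilon$. So $U_n$ is open. Clearly $E(h)\subset\liminf U_n$. The reverse inclusion holds because, for large $v$, the interval $[v,v+\epsilon]$ lies in $[n,2n]$ with $n=\lfloor v\rfloor$.

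Suppose $a\in E(h)$ and $b\in E(-h)$. In the identity
$$
\int_v^{v+b}\big(h(u+a)-h(u)\big)\,du=\int_v^{v+a}\big(h(u+b)-h(u)\big)\,du ,
$$
the left side would be positive and the right side negative for large $v$. \qed

\subsection{Theta-like neurons}

Recall that a smooth function is a {\em Schwartz function} if it and all its derivatives decay faster than every power of $1/|v|$.

\begin{definition}
We call $f$ {\em theta-like} if
\begin{equation}\label{eq:fk}
f(v)=\frac{1+(v+k(v))^2}{1+k'(v)}
\end{equation}
for a Schwartz function $k$ with $|k'|<1$.
\end{definition}

If $k=\lambda K$ for a fixed Schwartz function $K$, then $f-(1+v^2)\to0$ in the Schwartz topology as $\lambda\to0$. In particular, $f$ is strictly convex for small $|\lambda|$.

\begin{lemma}\label{lem:theta}
A theta-like $f$ defines a neuron. Its asymmetry is bounded and satisfies
\begin{equation}\label{eq:hk}
h(v)=k(v)+k(-v-h(v)).
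\end{equation}
For this neuron, $g_n$ predicts attraction if $n$ is odd, and repulsion if $n$ is even.
\end{lemma}

\Proof The variable $w=v+k(v)$ satisfies $dw/dt=1+w^2$. Hence $w=-\cot\pi\varphi$. Reflecting the phase changes the sign of $w$. This gives (\ref{eq:hk}), and therefore $|h|\le2\max|k|$. Moreover
$$
Z(\varphi)=\frac{\sin^2\pi\varphi}{\pi}\,\big(1+k'(v)\big).
$$
The function $v(w)-w$ and all its derivatives are bounded, so $k'(v(w))$ is a Schwartz function of $w$. Since $d/d\varphi=\pi(1+w^2)\,d/dw$, all its derivatives with respect to $\varphi$ tend to zero at $0$ and $1$. So $Z\in C^\infty[0,1]$, and $Z$ has the same Taylor series at both ends as for the theta neuron. By (\ref{eq:gn}), the Taylor series at $0$ of the strobe map of $g_n$ is then also the same as for the theta neuron. We compute its first nontrivial term.

Put $x=\pi\varphi$ and let $|\epsilon|<1$. A pulse sends the theta neuron from $x$ to
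\begin{align*}
M_\epsilon(x)&=\arg(\cot x-\epsilon+i)=x+\mathrm{Im}\log(1-\epsilon e^{-ix}\sin x)\\
&=x+\sum_{j\ge1}\frac{\epsilon^j}{j}\sin^jx\,\sin jx .
\end{align*}
The truncation of degree $n$ is $M_\epsilon-r_\epsilon$, where $r_\epsilon$ is analytic near $x=0$ and
$$
r_\epsilon(x)=\epsilon^{n+1}x^{n+2}\big(1+\epsilon x+O(x^2)\big).
$$
Conjugation by $x\mapsto\pi-x$ replaces $\epsilon$ by $-\epsilon$ in each term of the series. So the strobe map of $g_n$ is $(M_\epsilon-r_\epsilon)\circ(M_{-\epsilon}-r_{-\epsilon})$. Let $y=M_{-\epsilon}(x)=x-\epsilon x^2+O(x^3)$. Then $M_\epsilon(y)=x$ and $M_\epsilon'(y)=1+2\epsilon x+O(x^2)$. The strobe map therefore displaces $x$ by
\begin{align*}
&-M_\epsilon'(y)\,r_{-\epsilon}(x)-r_\epsilon(y)+O(x^{2n+3})\\
&\qquad=-\epsilon^{n+1}x^{n+2}\Big((-1)^{n+1}(1+\epsilon x)+1-(n+1)\epsilon x\Big)+O(x^{n+4}).
\end{align*}
The leading term is $-2\epsilon^{n+1}x^{n+2}$ for odd $n$, and $(n+2)\epsilon^{n+2}x^{n+3}$ for even $n$. Lemma \ref{lem:sign} completes the proof. \qed

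\vskip 5pt
The case $n=1$ of this expansion is in \cite[Section 4]{borgers}.

\section{Results}

\begin{theorem}\label{thm:rational}
Define $f$ by (\ref{eq:fk}) with
$$
k(v)=-\frac{\lambda}{1+e^{-2v}}\sum_{n=1}^\infty e^{-b_n-v/b_n}\big(2+\cos(2\pi\, n!\,v)\big),\qquad b_n=(n!)^2 .
$$
For all sufficiently small $\lambda>0$, the function $f$ is real-analytic, strictly convex, and theta-like, and synchrony is attracting if and only if $\epsilon$ is rational. For irrational $\epsilon$, no orbit of $F_\epsilon$ in $(0,1)$ converges to synchrony. For $\lambda<0$ sufficiently close to $0$, synchrony is never attracting, and it is repelling if and only if $\epsilon$ is rational. In both cases $g_1$ predicts attraction.
\end{theorem}

Theorem \ref{thm:neurons} identifies every set that can take the place of the rationals.

\begin{theorem}\label{thm:neurons}
(a) A pair of subsets of $(0,\infty)$ equals $(\Att,\Rep)$ for some neuron if and only if one of the two sets is empty and the other is a lower limit of open semigroups.

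(b) Every such pair occurs for theta-like neurons with $f-(1+v^2)$ arbitrarily small in the Schwartz topology. In particular, it occurs with $g_1$ predicting attraction.

(c) Every countable semigroup is a lower limit of open semigroups.
\end{theorem}

For example, $\Att$ can consist of the positive integers, the positive dyadic rationals, or the positive algebraic numbers. By Lemma \ref{lem:theta}, the prediction of $g_n$ is the same in all these cases, whatever the order $n$.

The semigroup structure also has positive consequences.

\begin{theorem}\label{thm:dichotomy}
Consider any neuron.

(a) Either $\Att=(0,\infty)$, or $\Att\cap(0,\epsilon_0)$ has measure zero for some $\epsilon_0>0$. The same holds for $\Rep$.

(b) Suppose $f$ is nonincreasing near $-\infty$ and nondecreasing near $+\infty$. If $g_1$ predicts repulsion, then $\Rep=(0,\infty)$.

(c) If $Z(\varphi)-Z(1-\varphi)$ has a nonzero derivative of some order at $\varphi=1$, then $\Att=(0,\infty)$ or $\Rep=(0,\infty)$.
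\end{theorem}

The last theorem concerns phase response functions that need not come from a neuron. It shows that nothing can be added to (\ref{eq:criterion}) in the case that (\ref{eq:criterion}) leaves open. A $G_{\delta\sigma}$ set is a countable union of countable intersections of open sets.

\begin{theorem}\label{thm:general}
(a) For every phase response function there are open sets $U_n,V_n\subset(0,\infty)$ with
\begin{equation}\label{eq:pairs}
U_n\cap V_n=\emptyset,\qquad \Att=\liminf U_n,\qquad\Rep=\liminf V_n .
\end{equation}

(b) Let $Z\in C^\infty[0,1]$ satisfy $Z(0)=Z(1)=0$ and $Z'(0)+Z'(1)=0$. Then every pair of the form (\ref{eq:pairs}) occurs for a $C^2$ phase response function with $g_1=\epsilon Z$.

(c) For such a $Z$, the possible sets $\Att$ are exactly the $G_{\delta\sigma}$ subsets of $(0,\infty)$. The set of positive irrational numbers is one of them.
\end{theorem}

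\section{Proof of Theorem \ref{thm:rational}}

\subsection{The neuron and its asymmetry}

Write $k=\lambda H/(1+e^{-2v})$, where $H=\sum_nH_n$ and
$$
H_n(v)=-e^{-b_n-v/b_n}\big(2+\cos(2\pi\,n!\,v)\big).
$$
For complex $v$ with $|v|\le R$ we have $|H_n|\le3\exp(-b_n+R+2\pi\,n!\,R)$, so $H$ is entire. For real $v$,
$$
|H_n^{(j)}(v)|\le C_j\,(n!)^j\,e^{-b_n-v/b_n}.
$$
If $v\ge0$, then $b_n/2+v/b_n\ge\sqrt{2v}$, so every derivative of $H$ is $O(e^{-\sqrt{2v}})$. If $v\le0$, every derivative of $H$ is $O(e^{|v|})$, so every derivative of $k$ is $O(e^{-|v|})$. Hence $k$ is a real-analytic Schwartz function. For small $|\lambda|$, it follows that $f$ is real-analytic, strictly convex, and theta-like. By Lemma \ref{lem:theta}, $g_1$ predicts attraction, and
$$
h(v)=\lambda H(v)+O(e^{-v})\qquad\mbox{as }v\to+\infty .
$$
Fix $\epsilon>0$ and a small $\lambda\ne0$. Then
$$
D(v):=\frac{h(v+\epsilon)-h(v)}{\lambda}=\sum_{n=1}^\infty e^{-b_n-v/b_n}D_n(v)+O(e^{-v}),
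$$
where
$$
D_n(v)=2+\cos(2\pi\,n!\,v)-e^{-\epsilon/b_n}\big(2+\cos(2\pi\,n!\,(v+\epsilon))\big),\qquad|D_n|\le3 .
$$
We now use the classical device of testing whether $\epsilon$ is rational by multiplying it by $n!$.

\subsection{Rational pulse strengths}

Choose $q\ge2$ such that $q!\,\epsilon$ is an integer. For $n\ge q$ we have $D_n(v)\ge1-e^{-\epsilon/b_n}>0$. Therefore there are $c,C>0$ with
$$
D(v)\ge c\,e^{-v/b_q}-C\,e^{-v/b_{q-1}}
$$
for large $v$. The right side is eventually positive, so $\epsilon\in E(h/\lambda)$.

\subsection{Irrational pulse strengths}

Let $d_n\in(0,\frac12]$ be the distance from $n!\,\epsilon$ to the nearest integer. If $d_n\le1/(2n+2)$, then $d_{n+1}=(n+1)d_n$. This cannot hold for all large $n$. So $d_n>1/(2n+2)$ for infinitely many $n$.

Take a large such $n$, and put $v_n=b_n^2+1/(2\,n!)$. Then $\cos(2\pi\,n!\,v_n)=-1$. Using $\sin\pi d_n\ge2d_n$, we find
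$$
D_n(v_n)=1-e^{-\epsilon/b_n}(1+2\sin^2\pi d_n)\le\frac{\epsilon}{b_n}-\frac{2e^{-\epsilon/b_n}}{(n+1)^2}\le-\frac1{(n+1)^2}.
$$
The weight of this term is $e^{-b_n-v_n/b_n}\ge e^{-2b_n-1}$. For $m<n$ we have $v_n/b_m\ge n^2b_n\ge3b_n$. For $m>n$ we have $b_m/2\ge3b_n$. So each term with $m\ne n$ has weight at most $e^{-3b_n}e^{-b_m/2}$. Also $e^{-v_n}\le e^{-3b_n}$. Altogether,
\begin{equation}\label{eq:negative}
D(v_n)\le-\frac{e^{-2b_n-1}}{(n+1)^2}+O(e^{-3b_n})<0 .
\end{equation}
Since $v_n\to\infty$, we conclude that $\epsilon\notin E(h/\lambda)$.

Thus $E(h/\lambda)$ is the set of positive rationals, and $E(-h/\lambda)=\emptyset$ by Lemma \ref{lem:necessary}. Lemma \ref{lem:h} now gives $\Att$ and $\Rep$ for either sign of $\lambda$. For irrational $\epsilon$, fixed points accumulate at $0$ and $1$ by Lemma \ref{lem:sign}. Since $F_\epsilon$ is increasing, every orbit in $(0,1)$ stays between two of them. Theorem \ref{thm:rational} follows.

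\section{Proof of Theorem \ref{thm:neurons}}

Necessity in (a) follows from Lemmas \ref{lem:h} and \ref{lem:necessary}. For sufficiency and for (b), we build one function for each open semigroup, and then place these functions one after another along the voltage axis.

\subsection{Smoothing a set without losing its translations}

The following is a variant of the standard construction of a smooth function with a prescribed zero set.

\begin{lemma}\label{lem:omega}
For every open $W\subset\RR$ there is a smooth $\omega_W\ge0$, bounded together with each of its derivatives, with the following properties. It is positive exactly on $W$. It is constant on $\{v:[v-2,v+2]\subset W\}$. If $W+t\subset W$, then $\omega_W(v+t)\ge\omega_W(v)$ for all $v$.
\end{lemma}

\Proof For $j\ge1$ let $W_j=\{v:[v-1/j,v+1/j]\subset W\}$. Let $\omega_j$ be the convolution of the indicator function of $W_j$ with a smooth probability density supported in $[-1/j,1/j]$. Then $\omega_j=0$ outside $W$, and $\omega_j(v)=1$ if $[v-2/j,v+2/j]\subset W$. If $W+t\subset W$, then $W_j+t\subset W_j$, and so $\omega_j(v+t)\ge\omega_j(v)$. Take $\omega_W=\sum_j\gamma_j\omega_j$, with $\gamma_j>0$ and $\gamma_j\|\omega_j\|_{C^j}\le2^{-j}$. \qed

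\subsection{One open semigroup}

\begin{lemma}\label{lem:block}
Let $L>0$, and let $U$ be an open semigroup containing $(L,\infty)$. There is a smooth function $\psi$, constant on $(-\infty,-3]$ and zero on $[L+3,\infty)$, such that for $\epsilon>0$:
\begin{enumerate}
\item[(i)] if $\epsilon\in U$, then $\psi(v+\epsilon)\ge\psi(v)$ for all $v$, with strict inequality when $-3<v<L+3$;
\item[(ii)] if $\epsilon\notin U$, then $\psi(\epsilon)\le\psi(0)$.
\end{enumerate}
\end{lemma}

\Proof Let $C=\overline U\cup\{0\}$. We claim that
\begin{equation}\label{eq:ideal}
C+U\subset U .
\end{equation}
Indeed, let $u\in U$, and let $u_j\in U$ converge to $c$. Then $c+u=u_j+(u+c-u_j)$, and the second summand lies in $U$ for large $j$ because $U$ is open.

Put $\omega_+=\omega_U$ and $\omega_-=\omega_{\RR\setminus C}$. For $\epsilon\in U$ we have $U+\epsilon\subset U$, and $(\RR\setminus C)-\epsilon\subset\RR\setminus C$ by (\ref{eq:ideal}). Hence
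$$
\omega_+(v+\epsilon)\ge\omega_+(v),\qquad\omega_-(v+\epsilon)\le\omega_-(v).
$$
Choose smooth nondecreasing functions $p:\RR\to[1,2]$ and $\sigma:\RR\to\RR$ such that $p'>0$ exactly on $(0,L)$, and $\sigma'>0$ exactly on $(-3,0)\cup(L,L+3)$. Set
$$
\psi=p\,\omega_+-(3-p)\,\omega_-+\sigma .
$$
This function is constant on $(-\infty,-3]$ and on $[L+3,\infty)$. We make the second constant zero by adding a constant to $\sigma$.

Let $\epsilon\in U$. None of the three terms $p\,\omega_+$, $-(3-p)\,\omega_-$, $\sigma$ decreases from $v$ to $v+\epsilon$. Suppose $-3<v<L+3$. Then $\sigma$ increases strictly unless $[v,v+\epsilon]\subset[0,L]$. In that remaining case $p(v+\epsilon)>p(v)$, and there are two possibilities. If $v\in C$, then $\omega_+(v+\epsilon)>0$ by (\ref{eq:ideal}), so the first term increases strictly. If $v\notin C$, then $\omega_-(v)>0$, so the second term does. This proves (i).

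If $\epsilon\notin U$, then $\epsilon\le L$, so $\sigma(\epsilon)=\sigma(0)$. Also $\omega_+(\epsilon)=\omega_+(0)=\omega_-(0)=0$. This proves (ii). \qed

\subsection{Assembling the neuron}

The pair $(\emptyset,\emptyset)$ occurs for the theta neuron. So let $S=\liminf U_n$ be nonempty, where the $U_n$ are open semigroups. We may replace $U_n$ by the open semigroup $U_n\cup(n,\infty)$ without changing $S$. Let $\psi_n$ be given by Lemma \ref{lem:block} for $U=U_n$ and $L=n$. Put $a_1=0$ and $a_{n+1}=a_n+n+4$. Let $\xi$ be smooth, with $\xi=0$ on $(-\infty,0]$ and $\xi=1$ on $[1,\infty)$. Define
$$
K(v)=\sum_{n=1}^\infty c_n\,\xi(v)\,\psi_n(v-a_n).
$$
Each term has compact support. So we can choose $c_n>0$ small enough that the series converges in the Schwartz space. We show that $E(K)=S$.

Let $\epsilon\in S$, say $\epsilon\in U_n$ for all $n\ge N$, where $N\ge2$. Let $v\ge a_N$. The terms with $n<N$ vanish at $v$ and at $v+\epsilon$. By (i), no other term decreases from $v$ to $v+\epsilon$. At least one increases strictly, because the intervals $(a_n-3,a_n+n+3)$ with $n\ge N$ cover $[a_N,\infty)$. So $\epsilon\in E(K)$.

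Let $\epsilon\notin S$. Then $\epsilon\notin U_n$ for infinitely many $n\ge2$, and $\epsilon\le n$ for these $n$. On $[a_n,a_n+n]$, all terms except the $n$-th are constant. So (ii) gives $K(a_n+\epsilon)\le K(a_n)$, and $\epsilon\notin E(K)$.

Now take $k=\lambda K$ in (\ref{eq:fk}), with $|\lambda|$ small. Since $k$ vanishes on $(-\infty,0]$ and $h$ is bounded, (\ref{eq:hk}) gives $h(v)=\lambda K(v)$ for large $v$. By Lemmas \ref{lem:h} and \ref{lem:necessary}, the pair $(\Att,\Rep)$ is $(S,\emptyset)$ for $\lambda>0$, and $(\emptyset,S)$ for $\lambda<0$. This proves (a) and (b).

\subsection{Countable semigroups}

Let $S=\{s_1,s_2,\ldots\}$ be a nonempty countable semigroup. The semigroup $S_n$ generated by $s_1,\ldots,s_n$ has finitely many points in each bounded interval. Choose $\eta_n\in(0,\frac12]$ decreasing to $0$ such that distinct points of $S_{n+1}\cap(0,n]$ are more than $2n\eta_n$ apart. The set
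$$
U_n=\{x:|x-t|<\eta_nt\mbox{ for some }t\in S_n\}
$$
is an open semigroup containing $S_n$. Hence $S\subset\liminf U_n$.

Conversely, suppose that for all large $n$ there is a $t_n\in S_n$ with $|\epsilon-t_n|<\eta_nt_n$. Then $t_n<2\epsilon$, so $t_n\to\epsilon$. For large $n$, both $t_n$ and $t_{n+1}$ lie in $S_{n+1}\cap(0,n]$, and they differ by less than $2n\eta_n$. So they are equal. The sequence is eventually constant, and $\epsilon\in S$. This proves (c).

\section{Proof of Theorem \ref{thm:dichotomy}}

For (a) we use the theorem of Steinhaus \cite{steinhaus}: if $B\subset\RR$ is measurable and has positive measure, then $B+B$ contains an open interval. Its application to inequalities that hold for all large arguments is familiar from the theory of regular variation \cite{bgt}.

By Lemmas \ref{lem:h} and \ref{lem:necessary}, $\Att$ is a Borel semigroup. Suppose that $\Att\cap(0,\delta)$ has positive measure for every $\delta>0$, and let $x>0$. Taking $B=\Att\cap(0,x/2)$, we find an interval $(a,b)\subset\Att$ with $a<b\le x$. Choose $t\in\Att$ with $t<b-a$. Then $x-jt\in(a,b)$ for some integer $j\ge1$, so $x\in\Att$. The argument for $\Rep$ is the same.

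For (b), the hypothesis says that $Z$ is nondecreasing near $0$ and nonincreasing near $1$. Fix a small $\epsilon>0$. Let $\tilde P=\mathrm{id}+\epsilon Z$, with strobe map $\tilde F$. Since
$$
P_\epsilon(\varphi)=\varphi+\int_0^\epsilon Z(P_s(\varphi))\,ds,\qquad P_s(\varphi)\ge\varphi,
$$
we have $\tilde P\le P_\epsilon$ near $0$, and $\tilde P\ge P_\epsilon$ near $1$. As $P_\epsilon$ is increasing, it follows that near $0$,
$$
\tilde F=\tilde P\circ\rho\circ\tilde P\circ\rho\;\le\;P_\epsilon\circ\rho\circ\tilde P\circ\rho\;\le\;F_\epsilon .
$$
So if $g_1$ predicts repulsion, then $\Rep$ contains all small $\epsilon>0$ by Lemma \ref{lem:sign}. Being a semigroup, $\Rep$ is then $(0,\infty)$.

For (c), differentiating (\ref{eq:h}) gives
$$
h'(v)=\frac{Z(\varphi)-Z(1-\varphi)}{Z(1-\varphi)},\qquad\varphi=\Theta(v).
$$
Under the hypothesis, the numerator has a constant nonzero sign for $\varphi<1$ near $1$. So $h$ is strictly monotone for large $v$, and Lemma \ref{lem:h} applies.

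\section{Proof of Theorem \ref{thm:general}}

\subsection{The necessary condition}

Let $U_n$ be the set of $\epsilon>0$ such that $F_\epsilon(\varphi)<\varphi$ for all $\varphi\in[\frac1{n+2},\frac1{n+1}]$. Define $V_n$ by the opposite strict inequality. These sets are disjoint, and they are open by compactness. Lemma \ref{lem:sign} gives (\ref{eq:pairs}), which proves (a).

\subsection{A construction with prescribed $g_1$}

Let disjoint open sets $U_n,V_n\subset(0,\infty)$ be given. Using Lemma \ref{lem:omega} and the intervals $I_n=(\frac1{n+2},\frac1n)$, put
$$
B(\varphi,\epsilon)=\sum_{n=1}^\infty c_n\,\omega_{I_n}(\varphi)\,\big(\omega_{U_n}(\epsilon)-\omega_{V_n}(\epsilon)\big).
$$
Choose $c_n>0$ so small that $B$ is smooth and $|B|<1$. Note that $B$ vanishes when $\varphi=0$ or $\epsilon=0$. The intervals $I_n$ cover $(0,1)$, and the point $\frac1{n+1}$ lies in $I_n$ only. Therefore $B(\varphi,\epsilon)>0$ for all small $\varphi>0$ if and only if $\epsilon\in\liminf U_n$. Likewise, $B(\varphi,\epsilon)<0$ for all small $\varphi>0$ if and only if $\epsilon\in\liminf V_n$.

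Let $\Phi_\epsilon$ and $\Psi_\epsilon$ be the flows on $[0,1]$ of the vector fields $Z(\varphi)$ and $Z(1-\varphi)$. Then $\rho\circ\Phi_\epsilon\circ\rho=\Psi_\epsilon^{-1}$. Set
$$
Q_\epsilon(\varphi)=\Psi_\epsilon(\varphi)-B(\varphi,\epsilon)\,\Psi_\epsilon(\varphi)\big(1-\Psi_\epsilon(\varphi)\big).
$$
This lies in $(0,1)$ for $\varphi\in(0,1)$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,\infty)$. Define $P_0=\mathrm{id}$ and, for $\epsilon>0$,
$$
P_\epsilon(\varphi)=\Phi_\epsilon(\varphi)+\chi(\varphi)\,\chi(\varphi/\epsilon)\,\big(Q_\epsilon(\varphi)-\Phi_\epsilon(\varphi)\big).
$$
As a convex combination of $\Phi_\epsilon$ and $Q_\epsilon$, this map fixes $0$ and $1$ and sends $(0,1)$ into itself.

We check that $g=P_\epsilon(\varphi)-\varphi$ is $C^2$. The smooth function $Q_\epsilon(\varphi)-\Phi_\epsilon(\varphi)$ vanishes when $\epsilon=0$ and when $\varphi=0$. Its $\varphi$-derivative at $\varphi=0$ is
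$$
e^{-\epsilon Z'(1)}-e^{\epsilon Z'(0)}=0 .
$$
This is where the hypothesis $Z'(0)+Z'(1)=0$ is used. By Taylor's formula with integral remainder, $Q_\epsilon(\varphi)-\Phi_\epsilon(\varphi)$ is $\epsilon\varphi^2$ times a smooth function. The factor $\epsilon\varphi^2\chi(\varphi/\epsilon)$, extended by zero to $\epsilon=0$, vanishes where $\varphi\ge\epsilon/2$. It is smooth on the closed quadrant except at the origin, and homogeneous of degree $3$. Hence it is $C^2$ on the whole closed quadrant, and its $\epsilon$-derivative vanishes at $\epsilon=0$. So $g$ is a phase response function, and $\partial_\epsilon g(\varphi,0)=Z(\varphi)$.

Fix $\epsilon>0$. Then $P_\epsilon=\Phi_\epsilon$ near $1$, and $P_\epsilon=Q_\epsilon$ near $0$. Thus $F_\epsilon=Q_\epsilon\circ\Psi_\epsilon^{-1}$ near $0$. With $y=\Psi_\epsilon(\varphi)$, this reads
$$
F_\epsilon(y)-y=-B(\varphi,\epsilon)\,y\,(1-y).
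$$
Lemma \ref{lem:sign} now proves (b).

\subsection{Lower limits of open sets}

By (a), and by (b) with $V_n=\emptyset$, the possible sets $\Att$ are the lower limits of open sets. It is a standard fact that these are the $G_{\delta\sigma}$ sets, and we recall the argument. One direction is immediate.

For the other, let $X$ be $G_{\delta\sigma}$. Its complement in $(0,\infty)$ is a decreasing intersection of sets $Y_n$, each of which is an increasing union of relatively closed sets $Y_{n,j}$, with $Y_{n,0}=\emptyset$. Cover $Y_{n,j}\setminus Y_{n,j-1}$ by the closed pieces
$$
\{x\in Y_{n,j}:2^i\le\mathrm{dist}(x,Y_{n,j-1})\le2^{i+1}\},\qquad i\in\mathbb{Z},
$$
or by the single piece $Y_{n,j}$ if $Y_{n,j-1}$ is empty. For fixed $n$, a point of $Y_n$ lies in one or two pieces, and any other point lies in none. List the pieces for all $n$ in one sequence. A point lies in infinitely many of them if and only if it lies in every $Y_n$. So $X$ is the lower limit of their complements, and (c) follows.

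\section{Summary and a concluding comment}

\subsection{Summary}

The examples in \cite{borgers} show that linearizing in $\epsilon$ can give the wrong answer to the question whether weak pulses synchronize. Theorem \ref{thm:rational} shows that the question may have no single answer, even for a neuron arbitrarily close to the theta neuron. What survives is the additivity of charge injections. It makes the synchronizing pulse strengths a semigroup, and Theorem \ref{thm:neurons} says exactly which semigroups occur. For general phase response functions this structure is lost as well, and Theorem \ref{thm:general} describes everything that can happen when (\ref{eq:criterion}) is inconclusive.

\subsection{The scope of the examples}

We do not suggest that biological neurons distinguish rational from irrational pulse strengths. By Theorem \ref{thm:dichotomy}(c), a neuron can have $\Att\ne\emptyset,(0,\infty)$ only if $Z(\varphi)$ and $Z(1-\varphi)$ agree to infinite order at the spike, as they do for the theta neuron. The basins of attraction in Theorem \ref{thm:rational} are also not uniform in $\epsilon$. If they were, $h$ would be nondecreasing for large $v$, contrary to (\ref{eq:negative}).

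Theorem \ref{thm:general}(b) is stated in the class $C^2$ used in \cite{borgers}, and in general it fails in $C^3$. If $g\in C^3$, then
$$
F_\epsilon''(0)=\epsilon\,\big(Z''(0)-Z''(1)\big)+o(\epsilon).
$$
When $Z''(0)\ne Z''(1)$, fixed points therefore cannot accumulate at $0$ for small $\epsilon>0$, and the pair $(\emptyset,\emptyset)$ does not occur.

\end{document}
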